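# A Computational Neyman–Scott Phenomenon in Individualized Multilayer Tensor Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In heterogeneous imaging studies, each image contains a population background and a weak signal specific to the subject. The individualized multilayer tensor model describes both by low-rank layers. We determine how accurately the population layers can be learned from $N$ subjects, with and without a limit on computing time. Consider $D$-way images with $P=p^D$ voxels and $k$ individualized layers of strength $s$ polynomially below $p^{D/4}$. Assuming the hardness of tensor PCA detection, the optimal polynomial-time risk is of order
$$
\frac pN+\min\Big\{\frac{s^2}{P},\ \frac pN\Big(\frac{P}{s^4}\Big)^k\Big\}.
$$
Exhaustive search attains $p/N$ as soon as $s$ is polynomially above $p^{1/2}$. For $D\ge3$, the individualized layers therefore create an error floor that is purely computational, and a large enough fixed $k$ makes it persist beyond any prescribed polynomial sample size. For $k=1$ we also find the exact large-sample constant: the optimal polynomial-time risk is $2(1-3^{1-D})^{-1}P/s^4$ times the oracle risk. Explicit estimators attain all these rates. Below $p^{1/2}$, the lower bounds hold for every estimator and need no hardness assumption.

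## 1 Introduction

Biomedical images from different subjects share much of their structure, but the clinically relevant part is often what they do not share. In the breast cancer study of Tang, Bi and Qu (2020), the informative signals are faint microvesicles that appear at different places in every subject. Their individualized multilayer tensor learning (IMTL) model writes each image as a combination of population rank-one layers, plus a rank-one layer belonging to the subject alone. Once learned, the population layers can be removed to expose the individual signal.

The appeal of this model is that the population part can be learned by pooling subjects. However, every subject brings new parameters, and such parameters can leave a bias that pooling does not reduce (Neyman and Scott, 1948). The theory of Tang et al. does not track the image size or the signal strength. It also concerns a global minimizer which, as they note, may not be attainable. It is therefore natural to ask whether pooling works when the individualized layers are weak, and whether a feasible algorithm can realize the benefit.

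Later work addresses parts of this question. Borsoi et al. (2024) prove noiseless uniqueness for tensor decompositions with common and distinct parts. In the matrix model of Lock et al. (2013), Yang and Ma (2025) exhibit an error floor for spectral estimators, and Song, Yang and Ma (2026) develop a minimax-optimal bias correction. González-Sanz et al. (2025) estimate algebraic sets of fixed dimension from debiased moments. Computational barriers have been studied for a single noisy tensor (Zhang and Xia, 2018) and for a weak common subspace (Agterberg, 2026). In both of those problems, the difficulty is to find the signal of interest.

In this paper we identify a barrier caused by the nuisance. The population layers may be very strong and easy to find. The difficulty is to remove the bias left by individualized layers that no fast algorithm can locate. Put
$$
\Lambda=P/s^4,\qquad N_1=pP/s^2,\qquad N_2=N_1\Lambda^k .
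$$
For $s$ between $p^{1/2}$ and $p^{D/4}$, we obtain the following optimal rates.

| Number of subjects | Polynomial time | Unlimited time |
|---|---|---|
| $N\le N_1$ | $p/N$ | $p/N$ |
| $N_1\le N\le N_2$ | $s^2/P$ | $p/N$ |
| $N\ge N_2$ | $\Lambda^kp/N$ | $p/N$ |

In the middle range, additional subjects do not improve the polynomial-time rate. Moreover, a method that simply ignores the individualized layers already attains that rate.

Our lower bounds cover all polynomial-time estimators, and they assume only that one rank-one tensor is hard to detect in noise. The reduction adapts an idea of Nagda and Raghavendra (2025) for planted clique: subtract the low-degree part of a test and apply a noise operator to the remainder. They also perturb planted distributions to match moments, and their work builds on the hardness amplification of Hirahara and Shimizu (2024). We turn this idea into an information inequality. We then construct least favorable distributions and estimating equations that meet in rate for every $k$, and in constant for $k=1$.

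Section 2 describes the model and the estimating equations, and Section 3 gives the algorithm. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Notation and Operations

Images are $D$-way tensors, $D\ge2$, with $p$ coordinates per mode. We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the outer product, $X_{(d)}$ for the mode-$d$ matricization, and $X\times_du$ for the contraction of mode $d$ with a vector $u$. In matrix expressions, a tensor stands for its mode-1 matricization. The tensors $Z,Z',Z_i$ have independent standard normal entries. A *uniform layer* is $\xi=u^1\circ\cdots\circ u^D$, where the $u^d$ are independent uniform unit vectors.

A *diagram* $\sigma$ of odd degree $m$ assigns to each mode $d$ a perfect matching $\sigma_d$ of $\{0,\dots,m\}$. Place a tensor $A$ at vertex $0$ and $Y_j$ at vertex $j$, and contract matched indices. The resulting number defines $C_\sigma$ and $T_\sigma$ through
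$$
\langle A,C_\sigma(Y_1,\dots,Y_m)\rangle=\langle T_\sigma(A),Y_1\otimes\cdots\otimes Y_m\rangle .
$$
There are $3^D$ diagrams of degree three. The three that use the same matching in every mode are called *plain*, and each gives $C_\sigma(Y,Y,Y)=\|Y\|^2Y$.

The Hermite correction of a polynomial $f$ is $\mathcal Hf(y)=\mathbb Ef(y+\sqrt{-1}Z)$. It is classical (Stefanski, 1989; Janson, 1997) that
$$
\mathbb E\,\mathcal Hf(y+Z)=f(y),\qquad \operatorname{Var}\mathcal Hf(y+Z)=\sum_{j\ge1}\|\nabla^jf(y)\|^2/j! . \tag{1}
$$

### 2.2 Basic Framework and Background

We observe $X_i=L_i+S_i+Z_i$ for $i=1,\dots,N$, where
$$
L_i=\sum_{r=1}^Rw_{ir}\,b_r^1\circ\cdots\circ b_r^D,\qquad S_i=\sum_{l=1}^k\mu_{il}\,u_{il}^1\circ\cdots\circ u_{il}^D . \tag{2}
$$
The population factors $b_r^d$ are fixed, and the $u_{il}^d$ are unit vectors. The unobserved triples $(w_i,\mu_i,u_i)$ are independent draws from an unknown law and are independent of the noise. The case $k=1$ is the single-modality IMTL model. Tang et al. separate the two parts by an orthogonality constraint, whereas we require the individualized layers to be dispersed.

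The target is the projector $\Pi$ onto the span of $b_1^1,\dots,b_R^1$; the other modes are symmetric. Let $\Gamma_d=\mathbb EL_{(d)}L_{(d)}^T$. A rank-$R$ projector $\hat\Pi$ incurs the loss
$$
\operatorname{Loss}(\hat\Pi)=\operatorname{tr}\{(I-\hat\Pi)\Gamma_1\}.
$$
This is the expected background energy that remains after filtering a new subject's image.

### 2.3 Scores That Annihilate the Individualized Layers

Let $U\in\mathbb R^{p\times R}$ be an orthonormal basis for a preliminary estimate, with orthogonal complement $U_\perp$. Let $V$ be the Kronecker product of such bases for modes $2,\dots,D$. Define
$$
Y_i=U_\perp^TX_i,\qquad W_i=U^TX_iV .
$$
The true factor space is the column space of $U+U_\perp K$ for a small matrix $K$, and the population part of $Y_i$ is $KU^TL_i$. Given a tensor-valued score $g$ and a scalar weight $a$, we estimate $K$ by
$$
\hat K=\Big\{\sum_ig(Y_i)VW_i^T\Big\}\Big\{\sum_ia(Y_i)W_iW_i^T\Big\}^{-1}. \tag{3}
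$$

The **linear score** has $g(Y)=Y$ and $a=1$. It ignores the individualized layers.

The **polynomial score** removes their effect without estimating them. Let $\mathsf m_j(Y)$ be the sum of squares of the $j\times j$ minors of $Y_{(1)}$. Define
$$
G_1(Y)=\|Y\|^2Y-\frac1{3^D-3}\sum_{\sigma\text{ not plain}}C_\sigma(Y,Y,Y),\qquad G_k=\tfrac12\nabla\mathsf m_{k+1}\quad(k\ge2).
$$
Each $G_k$ vanishes on sums of $k$ rank-one tensors. We take $g=s^{-2k}\mathcal HG_k$ and $a=s^{-2k}\mathcal H\mathsf m_k$. The normalization cancels in (3).

The **plug-in score** uses a pilot estimate of the individualized layers. As in Gaussian data splitting (Rasines and Young, 2023), form
$$
Y^+=Y+(\log p)Z',\qquad Y^-=Y-Z'/\log p,
$$
which have independent noises. From $Y^+$, compute a pilot $\hat S$ of multilinear rank at most $(k,\dots,k)$. The *exhaustive* pilot is the best such approximation, and the *spectral* pilot is the truncated higher-order SVD. Take a $k$-column SVD $\hat S=Q_1\Sigma\tilde Q^T$, and put $Q_2=\tilde Q\max(\Sigma,sI/4)^{-1}$. We use $a=1$ and evaluate at $Y^-$ the function
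$$
g(Y)=\det(Q_1^TYQ_2)\,Y-YQ_2\operatorname{adj}(Q_1^TYQ_2)\,Q_1^TY . \tag{4}
$$

## 3 Computation

An *update* computes (3) on a fresh batch of subjects and replaces $U$ by an orthonormal basis for $U+U_\perp\hat K$. If the inverse in (3) does not exist, $U$ is kept.

**Algorithm 1** (Estimation of the population layers).

1. (*Initialization*) Let $t_0=\lceil\log p\rceil$, and set aside $2t_0+1$ batches of size $\lfloor N/\log^2p\rfloor$. On the first batch, compute the leading $R$ eigenvectors of $\sum_iX_{i(d)}X_{i(d)}^T$ for each $d$. These give $U$ and $V$.
2. (*Refinement*) Perform $t_0$ updates with the linear score.
3. (*Bias removal*) Perform $t_0$ updates with the chosen score.
4. (*Final update*) Perform one update with the chosen score on all remaining subjects, and return $\hat\Pi=UU^T$.

For fixed $D,R,k$, the algorithm runs in polynomial time unless it uses the exhaustive pilot.

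Formally, a polynomial-time procedure is a sequence of randomized Boolean circuits of size $p^{O(1)}$, reading its inputs to polynomial precision. We follow the convention of describing procedures in exact arithmetic (see Ma and Wu, 2015). In our reductions, the random arguments passed to a circuit are smoothed by Gaussian noise, so sufficiently high polynomial precision makes the effect of rounding exponentially small.

## 4 Theory

Fix $D,R,k$ and constants $\kappa\ge2\sqrt R$, $\epsilon>0$ and $B$. All limits are taken as $p\to\infty$. We impose the following conditions.

**(C1)** $\|L\|\le\kappa\lambda$, and each $\Gamma_d$ has $R$ eigenvalues that are at least $\lambda^2$.

**(C2)** $s/2\le\mu_l\le2s$, and $\mathbb E(\prod_l\mu_l^2\mid w)\ge s^{2k}$.

**(C3)** Given $(w,\mu)$, the vectors $u_l^d$ have joint density at most $\kappa$ with respect to the product of uniform laws.

**(C4)** $p^\epsilon\le s\le\lambda\le p^B$ and $p+pP/\lambda^2\le N\le p^B$.

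Under (C1), the loss is comparable to $\lambda^2\|\hat\Pi-\Pi\|^2$. Condition (C3) makes the individualized layers nearly orthogonal to the population layers, while allowing them to depend on the loadings. The *risk* of an estimator is its largest expected loss over all models satisfying (C1)–(C3). Define
$$
c_D=\frac{2}{1-3^{1-D}},\qquad\text{so that } c_2=3 \text{ and } c_3=9/4 .
$$

**Theorem 1.** *Under (C4), the risk of Algorithm 1 satisfies the following bounds.*

*(a) With the linear score, it is $O(p/N+s^2/P)$.*

*(b) Suppose $s\le p^{D/4-\epsilon}$ and $N\ge N_2$. With the polynomial score, it is $O(\Lambda^kp/N)$. For $k=1$, it is at most $(1+o(1))c_D\Lambda Rp/N$.*

*(c) With the plug-in score, it is at most $(1+o(1))Rp/N$. This holds for the exhaustive pilot if $s\ge p^{1/2+\epsilon}$, and for the spectral pilot if $s\ge p^{D/4+\epsilon}$.*

Next we turn to lower bounds. The computational ones use the tensor PCA conjecture, stated for polynomial-size circuits.

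**(TP)** For every $\epsilon'>0$ and every polynomial-time test of $Z$ against $p^{D/4-\epsilon'}\xi+Z$, where $\xi$ is a uniform layer, the sum of the two error probabilities has a positive lower limit.

This problem goes back to Montanari and Richard (2014). The conjecture is supported by low-degree calculations (Kunisky, Wein and Bandeira, 2019) and by reductions from hypergraph planted clique problems (Zhang and Xia, 2018; Brennan and Bresler, 2020). We treat two weak-signal settings together.

**(W1)** $s\le p^{1/2-\epsilon}$, and all procedures are permitted.

**(W2)** $s\le p^{D/4-\epsilon}$, (TP) holds, and polynomial-time procedures are permitted.

Write $S=\sum_l\mu_l\xi_l$. Let $\pi_0$ be the law under which all $\mu_l$ and $\xi_l$ are independent, each $\xi_l$ is a uniform layer, and $\mu_l^2/s^2$ is uniform on $[1/2,3/2]$. Consider a smooth family $X_i=A_0+tA+S_i+Z_i$ with $\|A\|=1$, in which the layers have density $1+h_t$ with respect to $\pi_0$. Assume $|h_t|\le1$ and $|\dot h_t|\le P^2$. Define the truncated information
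$$
I_\ell=\sum_{j=1}^\ell\frac{\|\dot M_j\|^2}{j!},\qquad \dot M_j=\frac{d}{dt}\mathbb E_t(tA+S)^{\otimes j}\Big|_{t=0}.
$$

**Proposition 1.** *Assume (C4), and (W1) or (W2). For every $\gamma>0$ there is a constant $\ell$ such that every permitted statistic $F(X_1,\dots,X_N)\in[-1,1]$ satisfies, for large $p$,*
$$
\Big|\frac d{dt}\mathbb E_tF\big|_{t=0}\Big|\le(1+o(1))\{NI_\ell\operatorname{Var}_0F\}^{1/2}+p^{-\gamma}.
$$
*The bound is uniform over the families above and, in (W2), over circuits of any given polynomial size.*

Proposition 1 is a Cramér–Rao inequality in which only finitely many moments carry information. Combined with a suitable choice of $h_t$, it shows that Theorem 1 is sharp.

**Theorem 2.** *Assume (C4).*

*(a) Every estimator has risk at least $(1-o(1))Rp/N$, even if it is given the $S_i$.*

*(b) Under (W1) or (W2), every permitted estimator has risk at least*
$$
c\min\{s^2/P,\ \Lambda^kp/N\}
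$$
*for large $p$, where $c>0$ depends only on $D$ and $k$.*

*(c) If in addition $k=1$ and $N/N_2\to\infty$, the risk is at least $(1-o(1))c_D\Lambda Rp/N$.*

Theorems 1 and 2 give the rates in the introduction. For $D=2$ the two thresholds coincide, so the characterization is unconditional. For $D\ge3$ we obtain a computational error floor.

**Corollary 1.** *Assume (TP) and (C4). Let $p^{1/2+\epsilon}\le s\le p^{D/4-\epsilon}$ and $k\ge B/(4\epsilon)$. Then every polynomial-time estimator has risk at least $cs^2/P$ for large $p$, however large $N\le p^B$ may be. The unrestricted minimax risk is $(1+o(1))Rp/N$.*

**Remark 1.** The gap is already polynomial for $k=1$. For three-way images with $s=p^{0.6}$, the floor extends from $N=p^{2.8}$ to $N=p^{3.4}$. Well beyond that range, the best polynomial-time method needs $(9/4+o(1))p^{0.6}$ times as many subjects as exhaustive search.

Finally, consider the multimodality model of Tang et al., in which the modalities have different backgrounds but the same individualized layer.

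**Corollary 2.** *Let $X_i^{(m)}=L_i^{(m)}+S_i+Z_i^{(m)}$ for $m=1,2$, with independent noises and arbitrary $S_i$. Assume (C4), and suppose $(L^{(1)}-L^{(2)})/\sqrt2$ satisfies (C1) with rank $2R$. Then the projector $\Pi$ onto the joint factor space can be estimated in polynomial time with $\lambda^2\mathbb E\|\hat\Pi-\Pi\|^2=O(p/N)$.*

**Remark 2.** A second modality can thus improve the polynomial-time rate by a power of $p$. A replicate of the first modality cannot, since the average of the two replicates is sufficient and follows model (2) after rescaling.

## 5 Discussion

We have characterized the cost of individualized layers for learning population structure. They cost nothing asymptotically when they can be recovered. Otherwise one must accept their bias or inflate the variance by a factor of order $(P/s^4)^k$. For higher-order images, which case applies depends on the computing budget.

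The results assume known Gaussian noise, fixed ranks, comparable layer strengths and dispersed orientations. They exclude windows of width $p^{\pm\epsilon}$ around the thresholds. They concern factor spaces, which determine the individual factors only when $R=1$. The gap opens at $N\asymp pP/s^2$, so it is relevant to large collections of images or patches. Open directions include the exact constant for $k\ge2$, the behavior at the thresholds, and the corresponding limits for outcome regression.

## Supplementary Materials

### A.1 Preliminaries

We write $Y\prec y$, or $Y=O_\prec(y)$, if $(\mathbb E\|Y\|^m)^{1/m}\le C_my$ for every $m$. An event is *overwhelming* if its complement has probability $O(p^{-\gamma})$ for every $\gamma$. If $Y\prec y$, then $\{\|Y\|\le p^\delta y\}$ is overwhelming for each $\delta>0$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, an average of $n$ independent copies of $Y$ differs from its mean by $O_\prec(y/\sqrt n)$.

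We use standard facts about Gaussian space (Janson, 1997). The Hermite tensors $H_j$ are orthogonal across degrees, and $\mathbb EH_j(S+Z)=S^{\otimes j}$ for fixed $S$. For symmetric $M$, we have $\mathbb E\langle M,H_j(Z)\rangle^2=j!\|M\|^2$. By hypercontractivity, the $L^m$ norm of a polynomial of bounded degree is at most $C_m$ times its $L^2$ norm. The operator
$$
\mathsf O_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)
$$
multiplies the degree-$j$ component of $f$ by $\rho^j$.

For diagrams of degree three on modes of sizes $p_d$, contracting one mode at a time gives
$$
\langle T_\sigma(A),T_{\sigma'}(A)\rangle=\|A\|^2\prod_{d:\sigma_d=\sigma'_d}p_d . \tag{5}
$$
For unit $A$, the tensors $T_\sigma(A)/\sqrt P$ are therefore asymptotically orthonormal.

Put $\eta=s^4/P$, so that $\eta\le p^{-4\epsilon}$ under (W1) or (W2). Let
$$
M_j(h)=\mathbb E_{\pi_0}hS^{\otimes j},\qquad \mathsf D_\ell(h)=\sum_{j=0}^\ell\langle M_j(h),H_j\rangle/j! .
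$$
If $f^{\le\ell}$ denotes the Hermite truncation of $f$, then $\mathbb E_{\pi_0}hf^{\le\ell}(S+Z)=\langle f,\mathsf D_\ell(h)\rangle$ in Gaussian $L^2$.

**Lemma 1.** *(a) For a fixed tensor $A$, a set $J$ of modes and independent uniform unit vectors $u^d$, we have $A\times_{d\in J}u^d\prec p^{-|J|/2}\|A\|$. Under (C3), the same holds conditionally on $(w,\mu)$.*

*(b) We have $\|M_j(h)\|^2\le C_j\|h\|_2^2\,\eta^{j/2}$. If $h$ is odd in $\xi_1$, then $\|M_j(h)\|^2\le C_j\|h\|_2^2\,(s^2/P)\,\eta^{(j-1)/2}$. Both bounds also hold conditionally on $\mu$.*

*Proof.* (a) With standard Gaussian vectors in place of the $u^d$, the contraction is $\prec\|A\|$ by hypercontractivity. The lengths of these vectors are independent of their directions, and have $m$th moment at least $p^{m/2}$ for $m\ge2$. This proves the first claim. A density bounded by $\kappa$ multiplies moments by at most $\kappa$.

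(b) Condition on $\mu$ and expand $S^{\otimes j}$. Consider a term containing $j_l$ copies of $\xi_l$. Its contribution has squared norm at most $(2s)^{2j}$ times the quadratic form of $h$ for the kernel $\prod_{l,d}\langle u_l^d,\tilde u_l^d\rangle^{j_l}$.

On one sphere, the kernel $\langle u,\tilde u\rangle^m$ has Hilbert–Schmidt norm $O(p^{-m/2})$. For odd $m$, its nonzero eigenvalues belong to spherical harmonics of odd degree, and so have multiplicity at least $p$. Its operator norm is then $O(p^{-(m+1)/2})$. Multiplying these bounds over $l$ and $d$ proves both claims, because only odd $j_1$ contributes when $h$ is odd in $\xi_1$. ∎

### A.2 Permitted Functions Are Effectively of Low Degree

Let $s_*=p^{1/2}$ in (W1) and $s_*=p^{D/4}$ in (W2). Put $r=s_*p^{-\epsilon/2}/2$. No permitted test separates $Z$ from $2r\xi+Z$ with vanishing errors along a subsequence. In (W2), this is (TP). In (W1), the likelihood ratio has second moment
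$$
\mathbb E\exp(4r^2\langle\xi,\tilde\xi\rangle)\le\{\mathbb E\exp(2r^2\langle u,\tilde u\rangle^2)\}^2\le(1-4r^2/p)^{-1}\to1 .
$$

**Lemma 2.** *Let $\varphi$ be a permitted test, and let $r_1,\dots,r_k\in[0,r]$. Suppose that along a subsequence $q=\mathbb P\{\varphi(\sum_lr_l\xi_l+Z)=1\}$ is at least a fixed power of $1/p$. Then eventually along that subsequence, $\mathbb P\{\varphi(Z)=1\}\ge(q/p)^{2^k}$.*

*Proof.* We first show, for $k=1$, that the null probability is eventually at least $q^2/p$. By rescaling the input and adding noise, we may assume $r_1=r$. By rotating each mode at random, we may assume that $\phi(x)=\mathbb P\{\varphi(x)=1\}$ satisfies $\mathbb E\phi(r\xi+Z)=q$ for every fixed $\xi$.

Given $Y$, run $\varphi$ independently on $Y/2+\sqrt3Z_j/2$ for $j\le m=\lceil\sqrt p/q^2\rceil$. Declare a signal if any run returns 1. When $Y=2r\xi+Z$, each run returns 1 with conditional probability $\psi(Z)$, where $\psi=\mathsf O_{1/2}\phi(r\xi+\cdot)$.

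The reverse hypercontractive inequality of Borell (1982) gives $\|\mathsf O_{1/2}f\|_{-1}\ge\|f\|_{1/2}$ for $f\ge0$. Since $\phi^{1/2}\ge\phi$, we obtain $\mathbb E\psi^{-1}\le q^{-2}$. The type II error is thus
$$
\mathbb E(1-\psi)^m\le\mathbb E(m\psi)^{-1}\le p^{-1/2}.
$$
If the null probability of $\varphi$ were below $q^2/p$ infinitely often, the type I error would be at most $2p^{-1/2}$ for those $p$. This is a contradiction.

For general $k$, let $q_j$ be the probability of output 1 when only the first $j$ layers are present. Apply the case $k=1$ to the test that adds the first $j-1$ random layers itself. For $j=k,\dots,1$ in turn, this gives $q_{j-1}/p\ge(q_j/p)^2$. ∎

**Lemma 3.** *Fix $\gamma>0$ and $\ell$ with $\epsilon\ell>2\gamma+2^k(2\gamma+2)$. For large $p$, every permitted $f$ with values in $[-1,1]$ satisfies*
$$
\mathbb E_{\pi_0}\big|\mathbb E_Zf^{>\ell}(S+Z)\big|\le p^{-\gamma},\qquad f^{>\ell}=f-f^{\le\ell}.
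$$
*In (W2), this is uniform over circuits of a given polynomial size and over averages of such circuits.*

*Proof.* By convexity, it suffices to treat deterministic $f$ and fixed $\mu$. Suppose the bound fails along a subsequence of such pairs. Set $\rho=2s/r\le4p^{-\epsilon/2}$, $g=\mathsf O_\rho f^{>\ell}$ and $Y=S/\rho+Z$. Then
$$
\mathbb Eg(Z)^2\le C_\ell p^{-\epsilon\ell},\qquad \mathbb E|g(Y)|>p^{-\gamma}.
$$
By Jensen's inequality, hypercontractivity and Lemma 1(b),
$$
\mathbb Eg(Y)^2\le\mathbb Ef^{>\ell}(S+Z)^2\le2+2\langle(f^{\le\ell})^2,\mathsf D_{2\ell}(1)\rangle\le C_\ell .
$$
The Paley–Zygmund inequality gives $\mathbb P\{|g(Y)|>p^{-\gamma}/2\}\ge c_\ell p^{-2\gamma}$.

The polynomial $f^{\le\ell}$ has $O(P^\ell)$ coefficients, which can be hard-wired. A Monte Carlo average $\hat g$ over $\lceil p^{\epsilon\ell}\rceil$ draws is therefore permitted. It approximates $g$ with mean squared error at most $C_\ell p^{-\epsilon\ell}$ under both laws. The test $\{|\hat g|>p^{-\gamma}/4\}$ eventually has power at least $p^{-2\gamma-1}$ and null probability at most $C_\ell p^{2\gamma-\epsilon\ell}$. Since $\mu_l/\rho\le r$, this contradicts Lemma 2. ∎

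### A.3 Proof of Proposition 1

Translate so that $A_0=0$, and let $f_i(x)=\mathbb E_0(F\mid X_i=x)-\mathbb E_0F$. By hard-wiring the other observations and the random bits, we see that $f_i$, its translates and $f_i^2$ are averages of bounded permitted functions. We apply Lemma 3 to them with a large exponent $\gamma'$, at degrees $\ell-1$ and $\ell$.

By the product rule,
$$
\frac d{dt}\mathbb E_tF\big|_{t=0}=\sum_i\big\{\phi_i'(0)+\mathbb E_{\pi_0}\dot h_0f_i(S+Z)\big\},
$$
where $\phi_i(t)=\mathbb E_{\pi_0}(1+h_0)f_i(tA+S+Z)$. The second term in braces equals $\langle f_i,\mathsf D_\ell(\dot h_0)\rangle+O(P^2p^{-\gamma'})$. For all $t$, the function $\phi_i(t)$ is within $O(p^{-\gamma'})$ of
$$
\tilde\phi_i(t)=\mathbb E\{f_i(tA+Z)\,\mathsf D_{\ell-1}(1+h_0)(Z)\}.
$$
Differentiating the Gaussian density shows that
$$
\frac d{dt}\mathbb Ef(tA+Z)\langle M,H_j(Z)\rangle=\mathbb Ef(tA+Z)\langle A\otimes M,H_{j+1}(Z)\rangle .
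$$
Thus $\phi_i$ and $\tilde\phi_i$ have bounded second derivatives. A difference quotient with step $p^{-\gamma'/2}$ gives $\phi_i'(0)=\tilde\phi_i'(0)+O(p^{-\gamma'/2})$. Moreover,
$$
\dot M_j=j\operatorname{sym}\{A\otimes M_{j-1}(1+h_0)\}+M_j(\dot h_0). \tag{6}
$$
Hence the $i$th summand is $\langle f_i,\psi\rangle+O(P^2p^{-\gamma'/2})$, where $\psi=\sum_{j=1}^\ell\langle\dot M_j,H_j\rangle/j!$. Here $\|\psi\|_2^2=I_\ell=O(P^4)$.

Lemma 3 also gives $\mathbb E_0f_i^2=\langle f_i^2,\mathsf D_\ell(1+h_0)\rangle+O(p^{-\gamma'})$. By Lemma 1(b) and hypercontractivity, $\mathsf D_\ell(1+h_0)(Z)-1\prec\eta^{1/4}$. Since $f_i$ is bounded, it follows that
$$
\|f_i\|_2^2\le(1+o(1))\mathbb E_0f_i^2+O(p^{-\gamma'}).
$$
Finally, $\sum_i\mathbb E_0f_i^2\le\operatorname{Var}_0F$ by independence. The Cauchy–Schwarz inequality proves the claim with remainder $O(NP^2p^{-\gamma'/2})$. This is below $p^{-\gamma}$ when $\gamma'$ is large enough. ∎

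### A.4 Proof of Theorem 2

We hide a shift of the background by changing the law of the layers. Moment matching is a classical device (Lepski, Nemirovski and Spokoiny, 1999). The point here is that $k$ layers can nearly match $2k$ moments.

**Lemma 4.** *Assume (C4) and $s\le p^{D/4-\epsilon}$. There are $\tau_0,C>0$, depending only on $D$ and $k$, with the following property. For $\tau\le\tau_0$ and $\|\Delta\|\le\tau s/\sqrt P$, there are functions $h_\Delta$, smooth in $\Delta$ and odd in $\xi_1$, with $|h_\Delta|\le1$. At every such $\Delta$ and in every unit direction $A$, the family with shift $\Delta$ and layer density $1+h_\Delta$ satisfies*
$$
|\dot h|\le CP,\qquad I_\ell\le(C+o(1))\eta^k .
$$
*For $k=1$, it satisfies $I_\ell\le(1+C\tau^2+o(1))\eta/c_D$.*

*Proof.* Let $\nu=\mu/s$. Since $\nu$ has a density, there are polynomials $\omega_0,\omega_1$ in $\nu$ such that
$$
\mathbb E\omega_0\nu^j=1_{\{j=0\}},\quad \mathbb E\omega_1\nu^j=1_{\{j=1\}}\quad(0\le j\le2k),\qquad \mathbb E\omega_1\nu^{2k+1}=\beta:=3^{1-D}.
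$$
The tensor $\zeta=\sqrt P\xi$ is isotropic. For a small constant $c_0$, define
$$
\Phi(\vartheta)=\mathbb E\{c_0\tanh(\langle\vartheta,\zeta\rangle/c_0)\,\zeta\}.
$$
Lemma 1(a) and the inequality $|\operatorname{sech}^2x-1|\le x^2$ give $\|\nabla\Phi(\vartheta)-I\|_{\rm op}\le C\|\vartheta\|^2$. For small $\tau_0$, the contraction principle gives a smooth solution of $\Phi(\vartheta)=\sqrt P\Delta/s$ with $\|\vartheta\|\le2\tau$. Put
$$
\chi(\mu,\xi)=\omega_1(\nu)\,c_0\tanh(\langle\vartheta,\zeta\rangle/c_0).
$$
Then $\mathbb E\chi\mu\xi=\Delta$. Differentiation in the direction $A$ yields
$$
|\dot\chi|\le CP/s,\qquad \|\dot\chi-\omega_1P\langle A,\xi\rangle/s\|_2\le C\tau^2\sqrt P/s . \tag{7}
$$

Consider power series in a tensor $z$, and set $x=\langle\Delta,z\rangle$ and $y=\mathbb E\exp(\mu\langle\xi,z\rangle)-1$. Through degree $2k$, the expectations of $\exp(\mu\langle\xi,z\rangle)$ against the weights $\chi$, $1-\omega_0$ and $\omega_0$ are $x$, $y$ and $1$, respectively. Each layer can thus supply any one of these three factors. Define
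$$
h_\Delta=\sum_{\substack{i\ge1,\ j\ge0\\ i+j\le k}}\frac{(-1)^i}{i!}\binom kj\prod_{l\le i}\chi(\mu_l,\xi_l)\prod_{i<l\le i+j}\{1-\omega_0(\nu_l)\}\prod_{l>i+j}\omega_0(\nu_l).
$$
This function is odd in $\xi_1$, and it is bounded by 1 when $c_0$ is small. By (7), $|\dot h|\le CP$ and $\|\dot h\|_2^2\le CP/s^2$. Through degree $2k$,
$$
\mathbb E_{\pi_0}(1+h_\Delta)\exp\langle S,z\rangle=\mathcal P(x,y):=\sum_{i+j\le k}\frac{(-x)^i}{i!}\binom kjy^j .
$$
To the same degree, therefore,
$$
\sum_m\frac{\langle\dot M_m,z^{\otimes m}\rangle}{m!}=\langle A,z\rangle(\mathcal P+\partial_x\mathcal P)=\langle A,z\rangle\sum_{i+j=k}\frac{(-x)^i}{i!}\binom kjy^j . \tag{8}
$$
We have $\|\Delta\|^2\le s^2/P=o(\eta)$. By Lemma 1(b), each coefficient of $y$ has squared norm $O(\eta)$. Symmetrization does not increase norms, so $\|\dot M_m\|^2\le C\eta^k$ for $m\le2k$. For $m\ge2k+1$, equation (6) and Lemma 1(b) give $\|\dot M_m\|^2\le C_m\eta^{(m-1)/2}$. This proves the general bound.

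When $k=1$, these estimates show that all degrees other than three contribute $o(\eta)$. Here $h_\Delta=-\chi$ and $M_2(1+h_\Delta)=(s^2/P)I$. The fourth moments of a uniform vector give
$$
\mathbb E\langle A,\xi\rangle\xi^{\otimes3}=\{p(p+2)\}^{-D}\sum_\sigma T_\sigma(A).
$$
By (6), (7) and Lemma 1(b),
$$
\dot M_3=\frac{s^2}P\Big\{\sum_{\sigma\text{ plain}}T_\sigma(A)-(\beta+o(1))\sum_\sigma T_\sigma(A)\Big\}+O(\tau^2\sqrt\eta).
$$
By (5), the main term has squared norm asymptotic to
$$
\eta\{3(1-\beta)^2+(3^D-3)\beta^2\}=3(1-\beta)\eta=3!\,\eta/c_D .\qquad∎
$$

*Proof of Theorem 2.* Let $E_0=(\mathbf e_1,\dots,\mathbf e_R)$ consist of coordinate vectors. Let $\theta\in\mathbb R^{p\times R}$ have its first $R$ rows equal to zero and its other $d_0=R(p-R)$ entries in $[-a_0,a_0]$. We will have $a_0\le1$ and $d_0a_0^2=O(\log p)$. Take
$$
L=\sum_r(\lambda\mathbf e_r+\theta_r)\circ\mathbf e_r\circ\cdots\circ\mathbf e_r .
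$$
This satisfies (C1), and its shift $\Delta$ from the value at $\theta=0$ is an isometric linear function of $\theta$. The law $\pi_0$ satisfies (C2) and (C3). So does $(1+h_\Delta)\pi_0$, because oddness leaves the law of $\mu$ unchanged.

We convert an estimator $\hat\Pi$ into an estimator of $\theta$. If $\|\hat\Pi-E_0E_0^T\|\le\lambda^{-1/2}$, write its range as that of $\lambda E_0+\hat\theta$ with $E_0^T\hat\theta=0$. Then
$$
\operatorname{Loss}(\hat\Pi)=\|(I-\hat\Pi)(\theta-\hat\theta)\|^2\ge(1-\lambda^{-1})\|\hat\theta-\theta\|^2 .
$$
Otherwise put $\hat\theta=0$. The same lower bound holds, since $\operatorname{Loss}^{1/2}\ge\sqrt{\lambda/2}-\|\theta\|\ge\|\theta\|$. Clip each entry of $\hat\theta$ to $[-a_0,a_0]$.

We now follow the van Trees argument (Gill and Levit, 1995). Let the prior $\varpi$ make the entries independent with density $a_0^{-1}\cos^2\{\pi t/(2a_0)\}$, which has Fisher information $\pi^2/a_0^2$. Integration by parts gives, for each entry $j$,
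$$
1=\int(\partial_j\mathbb E_\theta\hat\theta_j)\,\varpi+\int(\mathbb E_\theta\hat\theta_j-\theta_j)\,\partial_j\varpi .
$$
Suppose that $|\partial_j\mathbb E_\theta\hat\theta_j|\le(NI\operatorname{Var}_\theta\hat\theta_j)^{1/2}+o(1)$ uniformly. Applying Cauchy–Schwarz and summing over $j$, we find that the risk is at least
$$
(1-o(1))\,\frac{d_0}{NI+\pi^2/a_0^2}. \tag{9}
$$

For (a), use $\pi_0$ and $a_0^2=(\log p)/N$. The derivative is the covariance of $\hat\theta_j$ with $\sum_i\langle A,Z_i\rangle$, where $A=\partial_jL$. We may thus take $I=1$, even when the $S_i$ are observed.

For (b), use $(1+h_\Delta)\pi_0$ with $d_0a_0^2=\tau^2s^2/P$ and $\tau=\tau_0$. Proposition 1 and Lemma 4 allow $I=C\eta^k$.

For (c), take instead $\tau=(N_2/N)^{1/4}\to0$. Then we may take $I=(1+o(1))\eta/c_D$, and $a_0^{-2}=o(NI)$. In each case, (9) gives the claim. ∎

### A.5 Properties of the Scores

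Fix a small $\delta>0$. Condition on $U$ and $V$, and suppose the estimated projectors in all modes are within $p^{-\delta}$ of the true ones. Put $e=\lambda\|UU^T-\Pi\|$. For the polynomial score, assume also $e\le p^{-\delta}$. For the plug-in score, assume also $e\le p^{-\delta}s$. Below, $c>0$ denotes a small constant that may depend on $\delta$.

Write $\Delta=U_\perp^TL$, $S'=U_\perp^TS$ and $\bar Y=S'+\Delta$. Then $\|\Delta\|\le\kappa e$. Let $\mathcal F$ be generated by $(w,\mu,u)$ and, for the plug-in score, by $Y^+$. Put $\bar g=\mathbb E(g\mid\mathcal F)$ and $g^\circ=g-\bar g$.

For the polynomial score, set $\alpha=\prod_l(\mu_l/s)^2$, and set $v=c_D\Lambda$ if $k=1$ and $v=C\Lambda^k$ otherwise. For the other scores, set $\alpha=v=1$.

**Lemma 5.** *Under the corresponding assumptions of Theorem 1, the following hold conditionally on $w$.*

*(i) $\bar g-\alpha\Delta$ equals $S'$ for the linear score, and is $\prec p^{-c}e$ for the other two.*

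*(ii) $\mathbb E(a\mid\mathcal F)-\alpha\prec p^{-c}$ and $a\prec\sqrt v$.*

*(iii) $g^\circ V\prec\sqrt{pv}$, and $\mathbb E\|g^\circ Vx\|^2\le(1+o(1))pv\|x\|^2$ for every vector $x$.*

*Proof.* The linear case is immediate. For the other cases we use three consequences of Lemma 1(a):

- In each mode, the $k$ factors of $S'$ have Gram matrix $I+O_\prec(p^{-1/2})$.
- The contraction of $\Delta$ with any one of these factors is $\prec p^{-1/2}e$.
- $S'V\prec s\sqrt{p/P}$.

In particular, $\mathsf m_k(S')=s^{2k}\{\alpha+O_\prec(p^{-1/2})\}$. With overwhelming probability, every matricization of $S'$ has $k$th singular value at least $s/3$.

*Polynomial score: mean.* By Newton's identities, $\mathsf m_j$ is a fixed polynomial in the traces of powers of $YY^T$. Thus $G_k$ is a fixed linear combination of diagrams of degree $m=2k+1$. A contraction of several tensors has norm at most the product of their norms.

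By (1), $\bar g=s^{-2k}G_k(S'+\Delta)$. The constant term in $\Delta$ vanishes, and the terms of order two and higher contribute $O(e^2/s)$.

For $k=1$, each linear term other than $\|S'\|^2\Delta$ contracts $\Delta$ with a factor of $S'$. For $k\ge2$, let $P_c$ and $P_r$ project onto the column and row spaces of $S'$. Expanding the minors in a singular basis gives
$$
\mathsf m_{k+1}(S'+t\Delta)=t^2\,\mathsf m_k(S')\,\|(I-P_c)\Delta(I-P_r)\|^2+O(t^3).
$$
The linear term is therefore $\mathsf m_k(S')(I-P_c)\Delta(I-P_r)$. In both cases it equals $s^{2k}\{\alpha\Delta+O_\prec(p^{-1/2}e)\}$, which proves (i). The first part of (ii) follows from $\mathbb E(a\mid\mathcal F)=s^{-2k}\mathsf m_k(\bar Y)$.

*Polynomial score: variance.* Let $f=\langle A,G_k\rangle$ with $\|A\|=1$. Then $\nabla^jf(\bar Y)$ is a bounded combination of diagrams with $j$ vertices left open. The other $m-j$ input vertices each carry $\Delta$ or a layer of $S'$. Each edge between two open vertices contributes a factor of at most $p$ to the squared norm. There are three cases.

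1. If $j$ is odd, there are at most $D(j-1)/2$ such edges. The squared norm is $O(P^{(j-1)/2}s^{2(m-j)})=O(P^k\eta^{(m-j)/2})$.
2. If $j$ is even and $\Delta$ occurs, the squared norm is $O(P^{j/2}s^{2(m-j-1)}e^2)=O(P^ke^2)$.
3. If $j$ is even and $\Delta$ does not occur, let $J$ be the set of modes in which the open vertices are matched among themselves. There are at most $D(j/2-1)+|J|$ edges between open vertices. In each mode of $J$, the tensor $A$ is contracted with a factor of $S'$. Lemma 1(a) supplies a factor $p^{-|J|}$, so the squared norm is $\prec P^{j/2-1}s^{2(m-j)}\le P^{k-1}s^2$.

In (1), all orders $j<m$ thus contribute $O_\prec(p^{-c}P^k)$, and $j=m$ contributes $O(P^k)$. For $k=1$, equation (5) evaluates the latter as
$$
3!\,\Big\|\frac13\sum_{\sigma\text{ plain}}T_\sigma(A)-\frac1{3^D-3}\sum_{\sigma\text{ not plain}}T_\sigma(A)\Big\|^2\sim6\Big(\frac13+\frac1{3^D-3}\Big)P=c_DP .
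$$
Summing over $A=\mathbf e_i(Vx)^T$ and using conditional hypercontractivity proves (iii). The same edge count gives $\|\nabla^j\mathsf m_k(\bar Y)\|^2\le CP^{j/2}s^{2(2k-j)}\le CP^k$, which completes (ii).

*Plug-in score: the pilot.* We claim that $\hat S-S'\prec p^{-c}s$. Let $\varrho$ be the largest inner product of $Y^+-S'$ with a unit rank-one tensor. The standard net bound gives $\varrho\prec e+\sqrt p\log p$.

For the exhaustive pilot, $\|\hat S-S'\|^2\le2\langle\hat S-S',Y^+-S'\rangle$. The tensor $\hat S-S'$ is a sum of at most $(2k)^D$ orthogonal rank-one tensors. Hence $\|\hat S-S'\|\le C\varrho$, which suffices when $s\ge p^{1/2+\epsilon}$.

For the spectral pilot, the usual bounds for Gaussian matrices show that $Y^+_{(d)}Y^{+T}_{(d)}-S'_{(d)}S'^T_{(d)}$ differs from a multiple of the identity, in operator norm, by
$$
O_\prec(se+s\sqrt p\log p+\sqrt P\log^2p)=O_\prec(p^{-c}s^2).
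$$
By the Davis–Kahan theorem, each mode projector has error $\prec p^{-c}$. The projection of $Y^+-S'$ has norm at most $k^{D/2}\varrho$, and the claim follows.

*Plug-in score: mean and variance.* Entry $(i,j)$ of (4) equals $\det\{(Q_1,\mathbf e_i)^TY(Q_2,\mathbf e_j)\}$. By the Cauchy–Binet formula, this is a combination of minors of $Y$ of order $k+1$. Minors are affine in each entry, so $\bar g=g(\bar Y)$. Also $g(S')=0$.

We always have $\|Q_2\|\le C/s$. With overwhelming probability the truncation of $\Sigma$ is inactive, and then $Q_1=\hat SQ_2$ and $Q_2=\hat S^TQ_1\Sigma^{-2}$. Hence
$$
Q_1^TS'Q_2-I\prec p^{-c},\qquad Q_1^T\Delta\prec p^{-c}e,\qquad \Delta Q_2\prec p^{-c}e/s .
$$
Expanding $g(S'+\Delta)-g(S')$ with these bounds proves (i).

Let $Z^-=Y^--\bar Y$. This noise is independent of $\mathcal F$ and has entrywise variance $1+o(1)$. We have
$$
Q_1^TZ^-Q_2\prec1/s,\qquad Z^-Q_2\prec\sqrt p/s,\qquad Q_1^TZ^-V\prec1,\qquad \bar YV\prec p^{-c}s .
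$$
Expanding $\{g(\bar Y+Z^-)-g(\bar Y)\}V$ gives $g^\circ V=Z^-V+O_\prec(p^{1/2-c})$, which proves (iii). ∎

### A.6 Proofs of Theorem 1 and the Corollaries

*One update.* Keep the assumptions of A.5, and let $n$ be the batch size. In all cases $v/n\le p^{-c}$. Write $W=W_0+W_1$ with $W_0=U^TLV$. Then
$$
\Delta V=KW_0,\qquad \|K\|\le2e/\lambda,\qquad W_1\prec1+s/\sqrt P\le Cp^{-c}\lambda .
$$
Given $\mathcal F$, the pair $(g,a)$ is independent of $W$, because $U^TZ$ and $U_\perp^TZ$ are independent.

Let $\Gamma'=U^T\Gamma_1U$ and $\Omega=\mathbb E\alpha W_0W_0^T$. By (C1) and (C2),
$$
\Omega\succeq\mathbb EW_0W_0^T=\Gamma'+o(\lambda^2),\qquad \Gamma'\succeq(1-o(1))\lambda^2I .
$$
Write $\mathbb E_n$ for the batch average. By Lemma 5(ii), both $\hat\Omega=\mathbb E_naWW^T$ and $\tilde\Omega=\mathbb E_n\alpha W_0W^T$ equal $\Omega+O_\prec(p^{-c}\lambda^2)$. Equation (3) gives
$$
(\hat K-K)\hat\Omega=\Xi+\mathbb E_ng^\circ VW_1^T+\mathbb E_n(\bar g-\alpha\Delta)VW^T+K(\tilde\Omega-\hat\Omega), \tag{10}
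$$
where $\Xi=\mathbb E_ng^\circ VW_0^T$.

The first two terms of (10) are centered. Hence $\Xi\prec\lambda\sqrt{pv/n}$, and the second term is $\prec p^{-c}\lambda\sqrt{pv/n}$. Lemma 5(iii) also gives
$$
\mathbb E\|\Xi\Omega^{-1}\Gamma'^{1/2}\|^2\le(1+o(1))\frac{pv}n\,\mathbb E\|W_0^T\Omega^{-1}\Gamma'^{1/2}\|^2\le(1+o(1))\frac{Rpv}n . \tag{11}
$$
The fourth term of (10) is $\prec p^{-c}\lambda e$. For the polynomial and plug-in scores, so is the third.

For the linear score, the third term is $\mathbb E_nS'VW^T$. The matrix $\mathbb E(W\mid\mathcal F)$ has $R^D$ entries, each $O(\lambda)$. Testing against a unit matrix and applying Lemma 1(a) to each entry shows that the mean of this term has norm $O(\lambda s/\sqrt P)$. Its fluctuation is $\prec\lambda s\sqrt{p/(Pn)}$.

Since $L=(U+U_\perp K)U^TL$, the loss after the update is at most $\|(\hat K-K)\Gamma'^{1/2}\|^2$. Let $b=s/\sqrt P$ for the linear score, and $b=0$ otherwise. On the overwhelming event $\|\hat\Omega-\Omega\|\le p^{-c/2}\lambda^2$, we obtain, after decreasing $c$,
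$$
\operatorname{Loss}^{1/2}\le\|\Xi\Omega^{-1}\Gamma'^{1/2}\|+O_\prec\Big\{p^{-c}\big(e+\sqrt{pv/n}\big)+b\big(1+\sqrt{p/n}\big)\Big\}. \tag{12}
$$

*Initialization.* Lemma 1(a) bounds the means of the terms involving $S$ in the sample Gram matrix. Together with the bound for averages, it gives
$$
\mathbb E_nX_{(d)}X_{(d)}^T-p^{D-1}I-\Gamma_d\prec\frac{\lambda s}{\sqrt p}+\frac{\lambda^2+\lambda\sqrt p+\sqrt{pP}}{\sqrt n}.
$$
By (C4), the right side is $O\{\lambda^2(p^{-1/2}+p^{-\epsilon})\log p\}$. For small $\delta$, the Davis–Kahan theorem places all initial projectors within $p^{-\delta}$ of the truth, with overwhelming probability.

*Iteration.* Fix $\delta'>0$ much smaller than $c$ and $\delta$. By (12), with overwhelming probability each update satisfies
$$
e_{\rm new}\le p^{-c/2}e+p^{\delta'}\big(\sqrt{pv/N}+b\big).
$$
After Step 2, therefore, $e\le2p^{\delta'}(\sqrt{p/N}+s/\sqrt P)\le p^{-\delta}s$. In part (b), the condition $N\ge N_2$ gives $\sqrt{pv/N}\le Cs/\sqrt P\le Cp^{-1/2}$, so $e\le p^{-\delta}$ as well. The assumptions of A.5 thus hold at the start of Step 3, and the recursion preserves them.

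After Step 3, we have $e\le2p^{\delta'}(\sqrt{pv/N}+b)$. Step 4 has $n\sim N\ge p$. Equations (11) and (12) now bound the risk by $(1+o(1))Rpv/N$ when $b=0$, and by $C(p/N+s^2/P)$ for the linear score. The exceptional events are negligible because the loss is at most $\kappa^2p^{2B}$. This proves Theorem 1. ∎

For Corollary 1, note that $\Lambda^k\ge p^{4\epsilon k}\ge N$, so $N\le N_2$. The claims follow from Theorem 2(a,b) and Theorem 1(c).

For Corollary 2, the differences $(X_i^{(1)}-X_i^{(2)})/\sqrt2$ follow model (2) with rank $2R$ and $S=0$. The proof for the linear score applies with $b=0$. ∎

## References

Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180.

Borsoi, R. A., Usevich, K., Brie, D., and Adali, T. (2024). Personalized coupled tensor decomposition for multimodal data fusion: Uniqueness and algorithms. arXiv:2412.01102.

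Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *Conference on Learning Theory*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

González-Sanz, A., Mordant, G., Samperio, Á., and Sen, B. (2025). Estimation of algebraic sets: Extending PCA beyond linearity. arXiv:2508.01976.

Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. *ACM Symposium on Theory of Computing*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kunisky, D., Wein, A. S., and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

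Lock, E. F., Hoadley, K. A., Marron, J. S., and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Annals of Applied Statistics*, 7.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43.

Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. *Advances in Neural Information Processing Systems*.

Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for Planted Clique. arXiv:2505.01990.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, 16.

Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, 110.

Song, X., Yang, Y., and Ma, C. (2026). Bias-corrected subspace intersection: Minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.

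Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18.

Tang, X., Bi, X., and Qu, A. (2020). Individualized multilayer tensor learning with an application in imaging analysis. *Journal of the American Statistical Association*, 115. arXiv:1903.08871.

Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336.

Zhang, A. and Xia, D. (2018). Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory*, 64.
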